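# How Much Can a Fixed Input Lose When Rayleigh Fading Becomes More Coherent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang conjectured that, on the Gauss–Markov Rayleigh fading channel without channel side information (CSI), the information rate of every input is non-decreasing in the coherence coefficient $\alpha$. We ask how much a fixed input, with arbitrary memory, can lose when $\alpha$ is raised. With CSI at the receiver, the rate never increases with $\alpha$. An input whose rate equals the ergodic capacity $C(p)$ at power $p$ retains at least $C(p)-\kappa(p)$, for an explicit function $\kappa$, and superposition codes approach this bound as $\alpha\to1$. The loss is then at most a fraction $1/e$ of the rate and at most $\kappa(\infty)\approx0.75$ bit per symbol, and both constants are sharp. Without CSI, for long blocks at a fixed signal to noise ratio (SNR) $\rho$, the largest loss tends to $\kappa(\rho)$ as the larger coefficient tends to one. For all coefficients, block lengths and SNRs it is below $3.4$ bits per symbol, although we do not find the best constant in this generality. Finally, consider a wiretap channel without CSI whose two receivers have the same SNR. Its secrecy capacity tends to $\kappa(\rho)$ when first the eavesdropper's coefficient and then the legitimate receiver's tend to one.

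## I. Introduction

The capacity of a channel is the largest information rate obtainable by matching the input to the channel. For the additive white Gaussian noise (AWGN) channel with SNR $\rho$, it is $\ln(1+\rho)$ nats per symbol. For the Rayleigh fading channel

$$Y_i=G_iX_i+Z_i \tag{1}$$

with CSI at the receiver, it is the ergodic capacity

$$C(\rho)=E\ln(1+\rho S), \tag{2}$$

where $S$ is exponential with mean one [2]. As long as the fading is ergodic, its speed plays no role in (2).

Without CSI the speed matters, because a slower channel is easier to learn. The capacity of block fading approaches (2) as the blocks lengthen [3]. The high-SNR regimes of Gauss–Markov fading are described in [4], and the rate of independent and identically distributed (i.i.d.) Gaussian inputs is bounded in [5].

Yang [1] describes slow and fast fading by a single Gauss–Markov process with coherence coefficient $\alpha$. He divides the received information into a user part and a channel part, and proves that the channel part is non-increasing in $\alpha$. He conjectures that the user part is non-decreasing for every input and every SNR. As evidence, he shows that for i.i.d. inputs the user rate stays in a strip above a non-decreasing function. For Gaussian inputs the width of the strip tends to Euler's constant $\gamma$ at high SNR.

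A codebook is not an i.i.d. input, however, and slower fading deprives it of time diversity. This suggests a quantitative question. *If an arbitrary input is held fixed and $\alpha$ is raised, how much information can be lost, and which inputs lose the most?*

We show that the answer is governed by

$$\kappa(p)=E\Big[\max_{0\le q\le p}\big\{C(q)-\ln(1+qS)\big\}\Big]. \tag{3}$$

With receiver CSI, $\kappa$ gives a lower bound for every input and every block length, and the bound is approached as $\alpha\to1$. Without CSI, $\kappa(\rho)$ is the exact largest loss in the limit of long blocks and slow fading. In particular the universal form of the conjecture is false. It does hold up to an absolute additive constant, for all inputs and parameters. The function $\kappa$ is also a limiting secrecy capacity.

The closest earlier work that we know is the following.

- Bustin and Shamai [6] showed that superposition codes are extremal when a code must be reliable at one SNR and have small estimation error at lower SNRs. Their channels are unfaded.
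- Layered transmission over slow fading is the broadcast approach [7]. Yoo, Liu, Shamai and Tian [8] bound the loss of its optimized expected rate against the ergodic capacity. We bound the loss of every fixed input.
- Gopala, Lai and El Gamal [9] found the secrecy capacity of slow fading when the transmitter knows the main channel. Kobayashi, Piantanida, Yang and Shamai [10] used different temporal correlations at the two receivers to study secure degrees of freedom with several antennas. Our transmitter has one antenna and no CSI.

Section II fixes the model. Section III states and discusses the theorems, and Section IV concludes. The longer proofs are in the appendices.

## II. Model and Definition

Logarithms are natural and complex Gaussian variables are circularly symmetric. We use (1) for $i=1,\dots,N$, with

$$G_i=\alpha G_{i-1}+\sqrt{1-\alpha^2}\,W_i,\qquad \alpha\in[0,1],$$

where $G_1$, the $W_i$ and the $Z_i$ are independent $\mathcal{CN}(0,1)$ variables. An *input* is any random vector $\mathbf X$ with finite second moments that is independent of $(\mathbf G,\mathbf Z)$. It *has SNR $\rho$* if $E|X_i|^2\le\rho$ for all $i$.

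For a fixed input, define

$$I_\alpha=\frac1N I(\mathbf X;\mathbf Y),\qquad J_\alpha=\frac1N I(\mathbf X;\mathbf Y|\mathbf G),\qquad L_\alpha=\frac1N I(\mathbf G;\mathbf X,\mathbf Y).$$

These are the user rate without CSI, the user rate with CSI, and the channel information rate of [1]. At SNR $\rho$ we have $J_\alpha\le C(\rho)$. Since $J_\alpha-I_\alpha=I(\mathbf X;\mathbf G|\mathbf Y)/N$,

$$J_\alpha-L_\alpha\le I_\alpha\le J_\alpha. \tag{4}$$

We always compare two coefficients $\beta\le\alpha$, so $\beta$ belongs to the faster channel.

Write $D(p)=C(p)-\kappa(p)$. Appendix II shows that

$$\kappa(p)=\int_0^pE\Big(C'(q)-\frac{S}{1+qS}\Big)^+dq,\qquad D(p)=\int_0^pE\min\Big\{C'(q),\frac{S}{1+qS}\Big\}dq, \tag{5}$$

so both functions are increasing. It also shows that

$$\kappa(p)\le\frac{C(p)}e,\qquad \lim_{p\to0}\frac{\kappa(p)}{C(p)}=\frac1e,\qquad \kappa(\infty)\le\ln2. \tag{6}$$

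Numerical integration gives $\kappa(\infty)\approx0.52$ nat, or $0.75$ bit. No proof uses this value.

## III. Results and Discussions

**Theorem 1**: For every input, $J_\alpha$ is continuous and non-increasing on $[0,1]$.

**Proof**: See Appendix I. $\square$

In [1] it is suggested that the conjecture would follow from the monotonicity of $I(\mathbf G;\mathbf X|\mathbf Y)$. That step treats $J_\alpha$ as constant, which is correct for independent symbols. For a general input, $J_\alpha$ moves against the conjecture. Theorem 1 expresses the familiar benefit of interleaving, and the next theorem determines how large that benefit can be.

**Theorem 2**:

(1) Let $\beta\le\alpha$. For any $N$ and any input, define $p$ by $J_\beta=C(p)$. Then

$$C(p)-\kappa(p)\le J_\alpha\le C(p). \tag{7}$$

(2) Let $\beta<1$, $p>0$, $r\in[C(p)-\kappa(p),\,C(p)]$ and $\epsilon>0$. There are an input with SNR $p$, of some length $n$, and a number $\alpha_0<1$ such that

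$$|J_\beta-C(p)|\le\epsilon,\qquad |J_\alpha-r|\le\epsilon\quad\text{for all }\alpha\in[\alpha_0,1].$$

**Proof**: See Appendix II for (1) and Appendix III for (2). $\square$

Part (1) needs no power constraint. Like Mrs. Gerber's lemma [11], it bounds one information quantity by a function of another, in every dimension. Together with (6) it gives

$$J_\alpha\ge\Big(1-\frac1e\Big)J_\beta,\qquad J_\alpha\ge J_\beta-\kappa(\infty).$$

By part (2), neither constant can be improved.

The extremal input is a superposition of many thin Gaussian codebooks, each just decodable on the faster channel. Such a code approaches the ergodic capacity there. If the gain is frozen at $S$, the receiver obtains at most the rates of the layers above power $q$, plus $\ln(1+qS)$ from those below. This holds for every $q$ at once, which explains the maximum in (3). Allowing only $q\in\{0,p\}$ would give the smaller quantity $E[C(p)-\ln(1+pS)]^+$, an expression of the type found in [9].

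We now remove the CSI. Put

$$\ell_\alpha=\sqrt{\rho(1-\alpha^2)}+\frac1N\ln(1+\rho N^2).$$

**Theorem 3**:

(1) Let $\beta\le\alpha$. For any $N$ and any input with SNR $\rho$, define $p$ by $I_\beta=C(p)$. Then

$$C(p)-\kappa(p)-\ell_\alpha\le I_\alpha\le C(p)+\ell_\beta.$$

(2) Let $\beta<1$, $0<p\le\rho$, $r\in[C(p)-\kappa(p),\,C(p)]$ and $\epsilon>0$. There are an input sequence with SNR $\rho$, made of i.i.d. blocks, and a number $\alpha_0<1$ such that, for all $\alpha\in[\alpha_0,1]$ and all large $N$,

$$|I_\beta-C(p)|\le\sqrt{\rho(1-\beta^2)}+\epsilon,\qquad |I_\alpha-r|\le\epsilon.$$

**Proof**: We first show that every input with SNR $\rho$ satisfies

$$L_\alpha\le\ell_\alpha. \tag{8}$$

Let $\mathbf R=(\alpha^{|i-j|})$. By [1, Theorem 2] and the concavity and monotonicity of $\ln\det$,

$$NL_\alpha=E\ln\det\big(\mathbf I+\mathbf R^{1/2}\operatorname{diag}(|X_i|^2)\mathbf R^{1/2}\big)\le\ln\det(\mathbf I+\rho\mathbf R).$$

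The expansion in [1, Appendix II], which is a sum over principal minors, reads

$$\det(\mathbf I+\rho\mathbf R)=1+\sum_{k=1}^N\ \sum_{i_1<\dots<i_k}\rho^k\prod_{j=1}^{k-1}\big(1-\alpha^{2(i_{j+1}-i_j)}\big).$$

Let $\theta=\sqrt{\rho(1-\alpha^2)}$ and $w_g=\theta^2ge^{-\theta g}$. Then $\rho(1-\alpha^{2g})\le w_ge^{\theta g}$. Also $\sum_{g\ge1}w_g=\theta^2/(4\sinh^2(\theta/2))\le1$, with the sum equal to zero if $\theta=0$. The terms with given $k$ and $i_1$ therefore total at most $\rho e^{\theta N}$. The determinant is at most $1+\rho N^2e^{\theta N}$, which proves (8).

For (1), note that $J_\beta\ge C(p)$ and that $D$ is increasing. By (4), (7) and (8),

$$I_\alpha\ge J_\alpha-\ell_\alpha\ge D(p)-\ell_\alpha,\qquad I_\alpha\le J_\alpha\le J_\beta\le I_\beta+\ell_\beta.$$

For (2), send independent copies of the input of Theorem 2(2), chosen with tolerance $\epsilon/2$. Given $\mathbf G$ the blocks are independent, and $\mathbf G$ is stationary. Hence repetition leaves $J_\alpha$ unchanged for every $\alpha$, and an incomplete last block changes it by at most $n\rho/N$. Increase $\alpha_0$ until $\sqrt{\rho(1-\alpha_0^2)}\le\epsilon/4$, and apply (4) and (8). $\square$

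Thus, for long blocks and slow fading at SNR $\rho$, the limiting pairs $(I_\beta,I_\alpha)$ are exactly the points $(C(p),r)$ with $0\le p\le\rho$ and $D(p)\le r\le C(p)$. To measure the failure of the conjecture, define

$$V(\alpha,\rho)=\sup_{\beta\le\alpha}\ \limsup_{N\to\infty}\ \sup_{\mathbf X\text{ with SNR }\rho}(I_\beta-I_\alpha).$$

**Corollary**:

(1) $V(\alpha,\rho)\le\kappa(\rho)+\sqrt{\rho(1-\alpha^2)}$.

(2) For fixed $\rho$, $V(\alpha,\rho)\to\kappa(\rho)$ as $\alpha\to1$.

(3) If $\rho\to\infty$ and $\rho(1-\alpha^2)\to0$, then $V(\alpha,\rho)\to\kappa(\infty)$.

**Proof**: Part (1) is Theorem 3(1), since $p\le\rho$. For (2), apply Theorem 3(2) with $p=\rho$, $r=D(\rho)$ and $\beta$ close to one. Part (3) follows from (1) and (2), because $V$ is non-decreasing in $\rho$. $\square$

The first bound is weak when $\rho(1-\alpha^2)$ is large. This is the regime of the high-SNR result in [1], where the channel information is itself unbounded. The loss nevertheless stays bounded.

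**Theorem 4**: For every $N$, every input and all $\beta\le\alpha$,

$$I_\beta-I_\alpha\le K_0:=4\ln2+\gamma-1\approx2.35.$$

**Proof**: See Appendix IV. $\square$

So the approximate monotonicity that [1] proves for i.i.d. Gaussian inputs holds, with a larger constant, for all inputs. The best constant lies between $\kappa(\infty)$ and $K_0$. We have not determined it.

The loss can also be put to use. Let a legitimate receiver observe the output $\mathbf Y'$ of a channel with coefficient $\beta$. Let an eavesdropper observe the output $\mathbf Y$ of an independent channel with coefficient $\alpha\ge\beta$. The transmitter has no CSI and maps a uniform message $M$, possibly at random, to an input with SNR $\rho$. The secrecy capacity $C_s$ is the supremum of the rates at which the error probability and $I(M;\mathbf Y)/N$ can both tend to zero.

**Theorem 5**: Let $\beta\le\alpha<1$.

(1) If neither receiver has CSI, then

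$$C_s\le\min\big\{\kappa(\rho)+\sqrt{\rho(1-\alpha^2)},\,K_0\big\},\qquad \liminf_{\alpha\to1}C_s\ge\kappa(\rho)-\sqrt{\rho(1-\beta^2)}.$$

Hence $C_s$ tends to $\kappa(\rho)$ when first $\alpha$ and then $\beta$ tends to one.

(2) If each receiver knows its own fading, so that the leakage is $I(M;\mathbf Y,\mathbf G)$, then $C_s\le\kappa(\rho)$. Moreover $C_s\to\kappa(\rho)$ as $\alpha\to1$, for every fixed $\beta<1$.

**Proof**: See Appendix V. $\square$

When $\alpha=\beta$ the two channels have the same law and $C_s=0$. The secrecy in Theorem 5 therefore comes entirely from the difference in coherence, and it belongs to the receiver whose channel is *less* coherent.

## IV. Conclusions

Greater coherence lowers the channel information, but it also removes diversity. With receiver CSI, the largest loss from the second effect is given exactly by $\kappa$, and finely layered superposition codes approach it. Without CSI, the same function gives the largest loss and the secrecy capacity in the slow fading limits described above. Outside those limits the loss is at most $K_0$. Whether $K_0$ can be replaced by $\kappa(\infty)$ remains open.

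## Appendix I

For $\mathbf s\in[0,\infty)^N$, let $\mathbf Y_{\mathbf s}=(\sqrt{s_i}X_i+Z_i)_{i\le N}$ and $F(\mathbf s)=I(\mathbf X;\mathbf Y_{\mathbf s})$. Known phases can be removed, so

$$NJ_\alpha=EF(|G_1|^2,\dots,|G_N|^2).$$

We show that $F$ is submodular and then use Gaussian interpolation. The first fact also follows from the Hessian formula in [12]. Comparisons of this kind for Markov processes are studied in [13].

Two independent observations of $X_i$, with power gains $s_i$ and $a$, are equivalent to one observation with gain $s_i+a$. With a fresh noise $Z'$ and the $i$th unit vector $\mathbf e_i$, this gives

$$F(\mathbf s+a\mathbf e_i)-F(\mathbf s)=h(\sqrt aX_i+Z'\,|\,\mathbf Y_{\mathbf s})-\ln\pi e.$$

The right side lies in $[0,aE|X_i|^2]$. It is non-increasing in each coordinate of $\mathbf s$, because lowering a gain degrades $\mathbf Y_{\mathbf s}$. So $F$ is Lipschitz and its mixed differences are non-positive. Constructing all the fadings from the same $G_1$ and $W_i$ shows that $J_\alpha$ is continuous on $[0,1]$.

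Let $\tilde F(\mathbf s)=\int F(\mathbf s+\mathbf v)\chi(\mathbf v)d\mathbf v$, where $\chi$ is a smooth probability density with compact support in $(0,\epsilon)^N$. Then $\tilde F$ is smooth, its first and second derivatives are bounded, and $\partial_i\partial_j\tilde F\le0$. Also $\tilde F\to F$ uniformly as $\epsilon\to0$, so it suffices to treat $\tilde F$.

For a centered real Gaussian vector with covariance $\Gamma(\alpha)$ and a smooth $\Phi$ whose derivatives have polynomial growth, Price's formula [14] states that

$$\frac{d}{d\alpha}E\Phi=\frac12\sum_{k,l}\Gamma_{kl}'(\alpha)\,E\,\partial_k\partial_l\Phi.$$

The real and imaginary parts of $\mathbf G$ are independent, each with covariance $\alpha^{|i-j|}/2$. For $0<\alpha<1$ we obtain

$$\frac{d}{d\alpha}E\tilde F=2\sum_{i<j}(j-i)\alpha^{j-i-1}E\big[\partial_i\partial_j\tilde F\cdot\operatorname{Re}(G_jG_i^*)\big], \tag{9}$$

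where $\tilde F$ and its derivatives are evaluated at $(|G_k|^2)_{k\le N}$.

Condition on all the moduli $|G_k|$. The phase increments $\phi_k=\arg(G_{k+1}G_k^*)$ are then independent, with densities proportional to

$$\exp\Big(\frac{2\alpha|G_kG_{k+1}|}{1-\alpha^2}\cos\phi_k\Big).$$

Each has $E\sin\phi_k=0$ and $E\cos\phi_k\ge0$. The conditional mean of $\operatorname{Re}(G_jG_i^*)$ is therefore $|G_iG_j|\prod_{k=i}^{j-1}E\cos\phi_k\ge0$. Hence (9) is non-positive. $\square$

## Appendix II

*Step 1: the function $\kappa$.* Fix $u>0$, and put $v(q)=u/(1+uq)$ and $w(q)=C'(q)/v(q)$. We have

$$C'(q)=E\frac{S}{1+qS},\qquad -C''(q)=E\Big(\frac{S}{1+qS}\Big)^2>C'(q)^2.$$

It follows that $w'/w=C''/C'+v<v(1-w)$. Thus $w'<0$ wherever $w\ge1$.

Consequently, for $0<\lambda\le1$, the function $\lambda C'-v=v(\lambda w-1)$ has at most one zero, and there it passes from positive to negative. Therefore

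$$\max_{0\le q\le p}\{\lambda C(q)-\ln(1+uq)\}=\int_0^p(\lambda C'-v)^+dq. \tag{10}$$

Taking $\lambda=1$ and averaging over $u=S$ proves (5).

The function $\varphi(s)=s/(1+qs)$ is concave and increasing, with $\varphi(0)=0$. By Jensen's inequality, $C'(q)\le\varphi(1)$. So

$$\min\{C'(q),\varphi(s)\}\ge C'(q)\min\{1,s\}.$$

Since $E\min\{1,S\}=1-1/e$, the first claim of (6) follows. As $q\to0$, we have $C'(q)\to1$ and the first integrand in (5) tends to $E(1-S)^+=1/e$. This is the second claim. For the third, let $S'$ be an independent copy of $S$. Then (3) gives $\kappa(p)\le E(\ln(S'/S))^+=\ln2$, because $P(S'/S>t)=1/(1+t)$.

*Step 2: one symbol.* Keep $u$ and $\lambda$ fixed, and put

$$\Psi=\sup_{q\ge0}\{\lambda C(q)-\ln(1+uq)\}.$$

For a complex variable $\xi$ with finite second moment, let $f(s)=I(\xi;\sqrt s\,\xi+Z)$. We claim that

$$\lambda Ef(S)-f(u)\le\Psi. \tag{11}$$

Costa's theorem [15] states that, for such a variable in $\mathbb R^d$ and independent white Gaussian noise $Z$, the function $t\mapsto\exp\{\frac2dh(\xi+\sqrt tZ)\}$ is concave on $t>0$. Take $d=2$. Then

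$$e^{f(s)}=\frac{s}{\pi e}\exp h(\xi+Z/\sqrt s)$$

has the form $s\,g(1/s)$ with $g$ concave, and so it is concave. It is also non-decreasing and tends to $1$ as $s\to0$.

A supporting line at $u$ therefore has the form $a(1+qs)$, with $a\ge1$ and $q\ge0$. Hence $f(s)\le\ln a+\ln(1+qs)$ for all $s$, with equality at $s=u$. The left side of (11) is at most $(\lambda-1)\ln a+\lambda C(q)-\ln(1+uq)\le\Psi$.

*Step 3: many symbols.* We use the telescoping argument of Csiszár and Körner [16]. Let

$$A_i=\sqrt uX_i+Z_i',\qquad B_i=(S_i,\sqrt{S_i}X_i+Z_i),$$

with i.i.d. exponential $S_i$ and independent noises. Put $T_i=(B_1^{i-1},A_{i+1}^N)$ and $H_i=I(\mathbf X;B_1^i,A_{i+1}^N)$. Then $H_N=NJ_0$ and $H_0=F(u,\dots,u)$. Both channels are memoryless, so

$$H_i-H_{i-1}=I(X_i;B_i|T_i)-I(X_i;A_i|T_i),$$

$$H_0=\sum_iI(X_i;A_i|A_{i+1}^N)\ge\sum_iI(X_i;A_i|T_i).$$

It follows that

$$\lambda H_N-H_0=\lambda(H_N-H_0)-(1-\lambda)H_0\le\sum_i\big[\lambda I(X_i;B_i|T_i)-I(X_i;A_i|T_i)\big].$$

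Conditioning on $T_i$ changes only the law of $X_i$. By (11), each bracket is at most $\Psi$. Thus

$$\frac1NF(u,\dots,u)\ge\lambda J_0-\Psi. \tag{12}$$

*Step 4: the choice of $\lambda$.* By Theorem 1, $J_0\ge J_\beta=C(p)$. Choose $\lambda=\min\{1,1/w(p)\}$. By Step 1, $\lambda C'\le v$ on $[p,\infty)$, so $\Psi$ equals (10). If $\lambda<1$, then also $\lambda C'\ge v$ on $[0,p]$. In either case $\min\{\lambda C',v\}=\min\{C',v\}$ on $[0,p]$. Now (12) gives

$$\frac1NF(u,\dots,u)\ge\int_0^p\big[\lambda C'-(\lambda C'-v)^+\big]dq=\int_0^p\min\{C',v\}\,dq.$$

Averaging over $u=S$ yields $J_1\ge D(p)$. Finally, $J_1\le J_\alpha\le J_\beta$ by Theorem 1, which proves (7). $\square$

## Appendix III

We first treat $r=D(p)$. Fix $0<t<p$, an integer $m$, and $0<\eta<\min\{1,p-t\}$. Put

$$q_k=\frac{kt}m\quad(0\le k\le m),\qquad R_k=(1-\eta)\big[C(q_k)-C(q_{k-1})\big]\quad(1\le k\le m).$$

For each layer $k$, draw a codebook of $\lceil e^{nR_k}\rceil$ words of length $n$, with i.i.d. $\mathcal{CN}(0,t/m)$ entries. Once the codebooks are fixed, the input is the sum of one word from each, chosen uniformly and independently. It takes finitely many values.

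*Power.* For fixed codebooks, consider the power at time $i$ of the sum of layers $1,\dots,k$. It equals the sum of their empirical variances plus the squared modulus of the sum of their empirical means. Each codebook has exponentially many words. By Chebyshev's inequality and a union bound over $i$ and $k$, all these powers are at most $q_k+\eta$ with probability tending to one. The input then has SNR $p$.

*The faster channel.* A receiver that knows $\mathbf G$ decodes the layers in the order $m,m-1,\dots,1$. Suppose the layers above $k$ have been removed. Averaged over the codebooks, the lower layers act as independent Gaussian noise. Layer $k$ therefore sees a channel with mutual information rate

$$E\ln\frac{1+q_kS}{1+q_{k-1}S}=C(q_k)-C(q_{k-1})>R_k.$$

Since $\beta<1$, the fading is ergodic. By the random coding argument for ergodic fading with receiver CSI [2], the average error probability tends to zero.

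We may thus fix codebooks that satisfy the power bounds and have vanishing error probability. Fano's inequality gives

$$J_\beta\ge(1-\eta)C(t)-o(1). \tag{13}$$

*The frozen channel.* For any $u>0$ and any $k$, reveal the indices of the layers above $k$, and bound the remaining information by the AWGN capacity. This gives

$$\frac1nF(u,\dots,u)\le C(t)-C(q_k)+\ln\big(1+u(q_k+\eta)\big)+\frac{m\ln2}n.$$

Given $q\in[0,t]$, choose $k$ with $q\le q_k\le q+t/m$. The right side is then at most

$$C(t)-C(q)+\ln(1+uq)+u\Big(\eta+\frac tm\Big)+\frac{m\ln2}n.$$

Minimize over $q$ and average over $u=S$. By (3),

$$J_1\le D(t)+\eta+\frac tm+\frac{m\ln2}n. \tag{14}$$

Take $t$ close to $p$, $\eta$ small, $m$ large, and then $n$ large. Since $J_\beta\le C(p)$, the bounds (13), (14) and (7) show that $(J_\beta,J_1)$ is as close as we wish to $(C(p),D(p))$.

An i.i.d. $\mathcal{CN}(0,p)$ input has $J_\alpha=C(p)$ for all $\alpha$. Concatenating independent blocks of the two kinds approximates every $(C(p),r)$ in the stated range. The continuity in Theorem 1 then supplies $\alpha_0$. $\square$

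## Appendix IV

We may assume $\beta<1$. Let $\mathbf G$ and $\mathbf G'$ be independent fadings with coefficients $\alpha$ and $\beta$, and let $\mathbf Y$ and $\mathbf Y'$ be their outputs. Let $M$ be either $\mathbf X$ or a finite message from which $\mathbf X$ is generated. We prove that

$$I(M;\mathbf Y')-I(M;\mathbf Y)\le NK_0. \tag{15}$$

The method is to reveal the ratios $U_i=G_i'/G_i$, which are independent of $M$.

*Step 1: comparison given the ratios.* Put $c_i=(|U_i|^2-1)^+$ and $Y_i''=\sqrt{c_i}\,G_iX_i+Z_i''$, with fresh noise. Given $\mathbf U$, the output $Y_i'$ observes $G_iX_i$ with power gain $|U_i|^2\le1+c_i$. It is therefore a degraded version of $(Y_i,Y_i'')$, and

$$I(M;\mathbf Y')\le I(M;\mathbf Y'|\mathbf U)\le I(M;\mathbf Y|\mathbf U)+I(M;\mathbf Y''|\mathbf Y,\mathbf U).$$

Given $\mathbf U$, the variable $Y_i''-\sqrt{c_i}Y_i=Z_i''-\sqrt{c_i}Z_i$ has variance $1+c_i$. Also $h(\mathbf Y''|M,\mathbf Y,\mathbf U)\ge N\ln\pi e$. The last term above is thus at most $\sum_iE\ln(1+c_i)=N\ln2$.

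Next, $\mathbf U-\mathbf G-(M,\mathbf Y)$ is a Markov chain, so

$$I(M;\mathbf Y|\mathbf U)=I(M;\mathbf Y)+I(M;\mathbf U|\mathbf Y)\le I(M;\mathbf Y)+I(\mathbf G;\mathbf U).$$

It remains to show that $I(\mathbf G;\mathbf U)\le N(3\ln2+\gamma-1)$.

*Step 2: the information in the ratios.* Since $E\ln|G_i|^2=-\gamma$,

$$h(\mathbf U|\mathbf G)=h(\mathbf G')+N\gamma=N(\ln\pi e+\gamma)+(N-1)\ln(1-\beta^2). \tag{16}$$

For a positive definite $2\times2$ matrix $\Sigma$, the ratio of the second to the first coordinate of a $\mathcal{CN}(0,\Sigma)$ vector has density

$$f_\Sigma(z)=\frac{1}{\pi\det\Sigma\,(\mathbf w^H\Sigma^{-1}\mathbf w)^2},\qquad \mathbf w=(1,z)^T.$$

Let $\mathbf V_i=(G_i,G_i')^T$ and $\Sigma_i=E[\mathbf V_i\mathbf V_i^H|U_{i-1}]$, with $\Sigma_1=\mathbf I$ and no conditioning for $i=1$. Entropy is at most cross entropy, so

$$h(U_i|U_{i-1})\le-E\ln f_{\Sigma_i}(U_i)=E\ln(\pi\det\Sigma_i)+2E\ln(\mathbf V_i^H\Sigma_i^{-1}\mathbf V_i)+2\gamma.$$

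The quadratic form has mean $2$. By Jensen's inequality,

$$h(U_i|U_{i-1})\le E\ln(4\pi\det\Sigma_i)+2\gamma. \tag{17}$$

Let $i\ge2$. The vector $\mathbf V_{i-1}$ is standard Gaussian, so its norm is independent of the complex line that it spans. Knowing this line is the same as knowing $U_{i-1}$. If $\mathbf b$ is a unit vector on the line and $\Lambda=\operatorname{diag}(\alpha,\beta)$, then

$$\Sigma_i=\mathbf I-\Lambda^2+2\Lambda\mathbf b\mathbf b^H\Lambda,$$

$$\det\Sigma_i=(1-\alpha^2)(1-\beta^2)+2\alpha^2(1-\beta^2)|b_1|^2+2\beta^2(1-\alpha^2)|b_2|^2.$$

This determinant is positive almost surely. Since $\beta\le\alpha$, we have $\beta^2(1-\alpha^2)\le\alpha^2(1-\beta^2)$. Therefore $\det\Sigma_i\le(1+\alpha^2)(1-\beta^2)\le2(1-\beta^2)$. Summing (17) gives

$$h(\mathbf U)\le N(\ln8\pi+2\gamma)+(N-1)\ln(1-\beta^2).$$

Subtracting (16) yields the required bound, and (15) follows. $\square$

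## Appendix V

*Converse.* Consider any code with SNR $\rho$. Theorem 1, applied to the law of $\mathbf X$ given each value of $M$, shows that

$$I(\mathbf X;\mathbf Y'|\mathbf G',M)\ge I(\mathbf X;\mathbf Y|\mathbf G,M).$$

By the chain rule and (7),

$$I(M;\mathbf Y'|\mathbf G')-I(M;\mathbf Y|\mathbf G)\le N(J_\beta-J_\alpha)\le N\kappa(\rho).$$

With Fano's inequality this proves the upper bound in part (2).

Without CSI, we have $I(M;\mathbf Y')\le I(M;\mathbf Y'|\mathbf G')$. By (8), we also have

$$I(M;\mathbf Y|\mathbf G)-I(M;\mathbf Y)=I(M;\mathbf G|\mathbf Y)\le NL_\alpha\le N\ell_\alpha.$$

Letting $N\to\infty$ gives the first upper bound in part (1). The second follows from (15).

*Achievability.* Fix $0<p<\rho$ and $\epsilon>0$. Take the finitely valued input of Appendix III for $r=D(p)$. Repeat it independently until its length $n$ satisfies $n^{-1}\ln(1+\rho n^2)\le\epsilon$. Below, $I_\beta$ and $J_\alpha$ refer to this one block. For all $\alpha$ close to one, (4) and (8) give

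$$I_\beta-J_\alpha\ge\kappa(p)-\sqrt{\rho(1-\beta^2)}-3\epsilon.$$

It suffices to achieve every rate $0<R<I_\beta-J_\alpha$. We use Wyner's randomized encoding [17].

By (7), $J_\alpha>0$. Take $0<\eta<J_\alpha$ and let $N$ be a multiple of $n$. Draw a codebook $\mathcal C$ whose words consist of i.i.d. blocks. Index the words by a message $M$ of rate $R$ and an independent uniform dummy index $T$ of rate $J_\alpha-\eta$.

Let $\imath(\mathbf x;\mathbf y')$ be the information density of one block of the legitimate channel. The decoder looks for a unique word whose sum of $\imath$ over the blocks exceeds $N(R+J_\alpha)$.

- The Gauss–Markov process is mixing, so the sequence of input and output blocks is stationary and ergodic. For the transmitted word, the sum divided by $N$ tends to $I_\beta>R+J_\alpha$.
- For any other word, the exponential of the sum has conditional mean one given $\mathbf Y'$. That word passes with probability at most $e^{-N(R+J_\alpha)}$.

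By the union bound, the average error probability tends to zero.

The same argument, with output $(\mathbf Y,\mathbf G)$ and threshold $N(J_\alpha-\eta/2)$, shows that $T$ can be decoded from $(M,\mathbf Y,\mathbf G)$. Hence

$$\begin{aligned}I(M;\mathbf Y,\mathbf G|\mathcal C)&=I(M,T;\mathbf Y|\mathbf G,\mathcal C)-I(T;\mathbf Y|\mathbf G,M,\mathcal C)\\&\le NJ_\alpha-N(J_\alpha-\eta)+o(N)=N\eta+o(N).\end{aligned}$$

Since $p<\rho$, Chebyshev's inequality and a union bound show that the codebook has SNR $\rho$ with probability tending to one. By Markov's inequality, some codebook meets the power constraint, has vanishing error probability, and leaks at most $3\eta N$ nats. Letting $\eta\to0$ slowly shows that $R$ is achievable. Now let $\epsilon\to0$ and $p\to\rho$ to obtain part (1).

The leakage bound already gives $\mathbf G$ to the eavesdropper. If the legitimate receiver knows $\mathbf G'$, the same proof applies with $J_\beta$ in place of $I_\beta$, and the square root disappears. This proves part (2). $\square$
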